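# A One-Logarithm Proof of the Transition-Time Scaling Law in Grokking

Claude

*Autonomous unpublished manuscript*

## Abstract

In grokking, a network interpolates its training set long before its test error falls. Luo, Gagné, Ngnawé, Ullah and Morrissey (2026) model this delay as the passage of the parameter norm from a memorization shell to a generalization core. Their main theorem expands the mean passage time in the learning rate, batch size and $\ell_2$ coefficient. Its proof solves a boundary value problem and expands an incomplete gamma function. We obtain the same law, with the same constants and remainder, by applying Itô's formula to one shifted logarithm of the squared radius. No differential equation is solved and no special function appears. The argument also allows state-dependent contraction rates and non-spherical boundaries, and it quantifies the two approximations made in the original derivation. In the effective radial model it gives a closed formula whose relative error decreases with the number of parameters.

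## 1 Introduction

On structured tasks such as modular arithmetic, a neural network can fit every training example and still need many more iterations to generalize (Power et al., 2022). The delay has been linked to the slow decay of the parameter norm under regularization (Liu et al., 2023). Contraction arguments suggest that it is proportional to the logarithm of a norm ratio, divided by the product of the learning rate $\eta$ and the regularization coefficient $\lambda$ (Truong et al., 2026a; 2026b).

Luo et al. (2026) add the effect of gradient noise. In their shell–core picture, the late stage of Adam training carries the parameters from a memorization radius $\rho_M$ to a generalization radius $\rho_G$. Their analysis culminates in their Theorem 3: with batch size $b$, the mean number of iterations in this stage is

$$
\tau_{M\to G}\approx\frac{\bar s}{\eta\lambda}\log\frac{\rho_M^{(0)}}{\rho_G^{(0)}}+\frac{c_\tau}{b\lambda}+\frac{c_\tau^{(2)}}{\lambda^2}+O\!\left(\frac{\eta}{\lambda^3}\right). \tag{1}
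$$

Theirs is the only proof of (1) that we know. It replaces the contraction rate by an average and the two boundaries by spheres, and passes from the squared radius to the radius. It then solves the backward equation by an integrating factor, subject to a condition at infinity. Finally it writes the solution with the incomplete gamma function, integrates the asymptotic series of that function, and expands the endpoints.

We avoid the exact solution. For the right constant $a$, the logarithm of $\|\theta_t\|_2^2-a$ decreases on average at an almost constant speed, so the mean passage time is distance divided by speed. Section 2 fixes notation, Sections 3.1–3.2 state the hypotheses, and Section 3.3 states the results. Section 4 examines their scope and compares them with the literature. The contributions are:

1. **A Short Proof of the Scaling Law.** We derive (1) from one use of Itô's formula, optional stopping, and one Taylor expansion of the logarithm.

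2. **Explicit Approximation Errors.** The same steps apply before the rate and the boundaries are replaced, and they display the cost of each replacement. An example shows that the cost of averaging the rate can exceed the remainder in (1).

3. **A Non-Asymptotic Law.** In the effective radial model with $p$ parameters, a single logarithm gives the transition time with relative error at most $2/(p-2)$ whenever $\rho_G^2\ge 2a$.

## 2 Notations

**Parameters and Gradients.** Let $\theta_t\in\mathbb R^p$ be the parameter, where iteration $k$ corresponds to time $t=\eta k$, and put $X_t:=\|\theta_t\|_2^2$. Let $\bar g(\theta)$ be the mean gradient of the regularized loss, which includes the term $\lambda\theta$. Let $s(\theta)>0$ be Adam's scalar preconditioning scale, the harmonic mean of the root-mean-square coordinates of the mini-batch gradient.

**Stopping Times and Radii.** Time is counted from the first hit of the memorization boundary $\partial M$. Let $T$ be the subsequent hitting time of the generalization boundary $\partial G$. Expectations include the initialization, and

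$$
\rho_M^2:=\mathbb E X_0,\qquad \rho_G^2:=\mathbb E X_T,\qquad \tau_{M\to G}:=\mathbb E T/\eta .
$$

**Scaling Regime.** We let $\varepsilon:=\eta/\lambda\to0$ with $\lambda=O(b)$, so that $\eta/b=O(\varepsilon)$. The second condition holds whenever $\lambda$ is bounded. Luo et al. (2026) also use it, when they absorb $O((\eta/b)^2)$ into $O(\eta^2/\lambda^2)$. Implied constants may depend on $p$ and on the bounds in the hypotheses, but not on $\eta$, $b$ or $\lambda$.

## 3 Solution Transition Analysis

The full statement of Theorem 3, in the appendix of Luo et al. (2026), assumes a reduced stochastic differential equation (SDE) and two radius expansions. We start from the same hypotheses.

### 3.1 Late-Stage Radius Dynamics

**Assumption 1 (Reduced Radius SDE).** For $t\le T$ and a one-dimensional Wiener process $W$,

$$
dX_t=(-2\kappa_tX_t+\eta p)\,dt+2\sqrt{\eta X_t}\,dW_t,
\qquad
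\kappa_t:=\frac{\theta_t^\top\bar g(\theta_t)}{s(\theta_t)X_t}. \tag{2}
$$

This is their late-stage SDE with isotropic diffusion and vanishing residuals, with its two gradient terms combined into the *contraction rate* $\kappa_t$. It is what Itô's formula gives for $\|\theta_t\|_2^2$ when $d\theta_t=-(\bar g/s)(\theta_t)\,dt+\sqrt\eta\,dB_t$ and $B$ is a Wiener process in $\mathbb R^p$.

To define $\bar s$, they average $\kappa_t$ over time along the noise-free ($\eta=0$) trajectory from $\partial M$ to $\partial G$, and then over initializations. The resulting number is written

$$
\kappa=\lambda/\bar s>0 .
$$

### 3.2 Memorization and Generalization Radii

**Assumption 2 (Radius Expansions).** With $\rho_M^{(0)}>\rho_G^{(0)}>0$,

$$
\rho_M^2=(\rho_M^{(0)})^2+\frac\eta b\,c_M+O\!\left(\frac{\eta^2}{b^2}\right),
\qquad
\rho_G^2=(\rho_G^{(0)})^2+\frac\eta\lambda\,c_G+O\!\left(\frac{\eta^2}{\lambda^2}\right). \tag{3}
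$$

Here $(\rho_G^{(0)})^2=\mathbb E\|\theta^\star\|_2^2$ and $c_G=\frac p2\,\mathbb E\,s(\theta^\star)$, where $\theta^\star$ is the regularized minimizer selected by the trajectory. Appendix A.5 explains where (3) comes from.

Luo et al. (2026) treat $\bar s$, $\rho_M^{(0)}$, $\rho_G^{(0)}$, $c_M$ and $c_G$ as constants of the scaling regime. We need only that they stay bounded and that $\rho_G^{(0)}$ stays away from zero.

**Effective Radial Model.** Given these hypotheses, the sign $\approx$ in (1) stands for two replacements. The rate $\kappa_t$ is replaced by $\kappa$. The radius is started at exactly $\rho_M$ and stopped at exactly $\rho_G<\rho_M$. We call the result the *effective radial model*. It is the model in which Luo et al. (2026) carry out their calculation.

### 3.3 Solution Transition Time

Define the shift and the potential

$$
a:=\frac{\eta(p-2)}{2\kappa}=\frac\eta\lambda\cdot\frac{\bar s(p-2)}2,
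\qquad
Z_t:=\tfrac12\log(X_t-a). \tag{4}
$$

In the effective radial model, Itô's formula shows that $Z_t$ has drift

$$
-\kappa-\frac{\eta a}{(X_t-a)^2}=-\kappa\bigl(1+O(\varepsilon^2)\bigr).
$$

The shift cancels the term of order $\varepsilon$. The following standard lemma turns a drift into a mean time. Its proof is in Appendix A.1.

**Lemma 1 (Stopped Drift Identity).** *Let $T$ be a stopping time, and let $dZ_t=-h_t\,dt+\sigma_t\,dW_t$ for $t\le T$, with $Z_0$ integrable. Suppose that on this interval $\sigma_t$ is bounded, $Z_t\ge z$ and $h_t\ge h_*>0$, all with nonrandom bounds. Then*

$$
h_*\,\mathbb ET\;\le\;\mathbb E\int_0^Th_t\,dt\;=\;\mathbb E[Z_0-Z_T]\;\le\;\mathbb EZ_0-z .
$$

**Theorem 1 (Scaling Law of Solution Transition Time).** *Let $p\ge1$, let Assumptions 1–2 hold, and put*

$$
c_\tau:=\frac{\bar s\,c_M}{2(\rho_M^{(0)})^2},
\qquad
c_\tau^{(2)}:=-\frac{\bar s\,c_G}{2(\rho_G^{(0)})^2}+\frac{\bar s^2(p-2)}4\left[\frac1{(\rho_G^{(0)})^2}-\frac1{(\rho_M^{(0)})^2}\right].
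$$

*(i) In the effective radial model,*

$$
\tau_{M\to G}=\frac{\bar s}{\eta\lambda}\log\frac{\rho_M^{(0)}}{\rho_G^{(0)}}+\frac{c_\tau}{b\lambda}+\frac{c_\tau^{(2)}}{\lambda^2}+O\!\left(\frac\eta{\lambda^3}\right). \tag{5}
$$

*(ii) More generally, make neither replacement, and suppose that $X_t\ge x_*$ and $\kappa_t\ge c\kappa$ for $t\le T$, with fixed $x_*,c>0$. Then (5) holds with $\Delta+O(V/(\eta\lambda))$ added to its right side, where*

$$
\Delta:=\frac1{\eta\kappa}\,\mathbb E\int_0^T(\kappa-\kappa_t)\frac{X_t}{X_t-a}\,dt,
\qquad
V:=\operatorname{Var}X_0+\operatorname{Var}X_T .
$$

Part (i) is the law of Luo et al. (2026), with their constants. In part (ii), $\Delta$ is the cost of averaging the rate, and $V$ controls the cost of treating the boundaries as spheres. Appendix A.2 proves both parts at once.

**Remark 1 (Hyperparameter Dependence).** The coefficients $c_\tau$ and $c_\tau^{(2)}$ involve only $p$ and the constants of the regime, so they are independent of $\eta$ and $\lambda$ whenever those constants are. For the batch size, Luo et al. (2026) assume that sampling noise dominates the second moments of the gradient. This gives $s(\theta)=s_1(\theta)/\sqrt b$ with $s_1$ independent of $b$. The noise-free flow $\dot\theta=-\sqrt b\,\bar g/s_1$ then follows the same path for every $b$, at a speed proportional to $\sqrt b$. With the endpoints and $c_M$ fixed, it follows that $\kappa\propto\sqrt b$ and $\bar s\propto b^{-1/2}$. Since also $c_G\propto b^{-1/2}$, we recover their scalings $c_\tau=O(b^{-1/2})$ and $c_\tau^{(2)}=O(b^{-1})$.

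Leaving the logarithm unexpanded gives a bound that needs neither Assumption 2 nor a limit. Its proof is in Appendix A.3.

**Corollary 1 (Non-Asymptotic Transition Time).** *In the effective radial model with $p>2$ and $\rho_G^2>a$, put*

$$
\hat\tau:=\frac{\bar s}{2\eta\lambda}\log\frac{\rho_M^2-a}{\rho_G^2-a},
\qquad
\delta:=\frac2{p-2}\left(\frac a{\rho_G^2-a}\right)^2 .
$$

*Then $\hat\tau/(1+\delta)\le\tau_{M\to G}\le\hat\tau$. In particular, $\delta\le2/(p-2)$ when $\rho_G^2\ge2a$.*

## 4 Validation

### 4.1 Analytical Validation

One might hope that the definition of $\bar s$ makes $\Delta$ part of the remainder. The next result, proved in Appendix A.4, rules this out. Thus the sign $\approx$ in (1) cannot in general be read as an equality for the unaveraged dynamics.

**Proposition 1 (Cost of Averaging).** *There is an instance of Theorem 1(ii) with $V=0$ for which*

$$
\tau_{M\to G}=\frac1{4\eta\lambda}-\frac{31}{48\lambda^2}+O\!\left(\frac\eta{\lambda^3}\right),
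$$

*while the right side of (5) is $\dfrac1{4\eta\lambda}-\dfrac1{(4\log2)\lambda^2}+O\!\left(\dfrac\eta{\lambda^3}\right)$.*

The term $\Delta$ is small when the rate is nearly constant. The proof of Theorem 1 shows that $\kappa\,\mathbb ET=O(1)$, so a bound $|\kappa_t-\kappa|\le\gamma\kappa$ gives $\Delta=O(\gamma/(\eta\lambda))$.

**Discussions and Limitations.** Like the original theorem, ours is conditional on the reduced SDE and the radius expansions. We do not prove that the discrete Adam iterates of a given network satisfy these hypotheses. Luo et al. (2026) support them by formal reductions and experiments.

### 4.2 Literature Validation

The model, the law (1) and its constants are due to Luo et al. (2026). Their effective model is the radial part of an Ornstein–Uhlenbeck process. Exact mean passage times for that process, including entry into a ball from outside, are reviewed by Grebenkov (2015). Kersting et al. (2023) bound the time to exit a ball in high dimension through the incomplete gamma function.

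Lemma 1 is a form of Dynkin's formula (Dynkin, 1965). Its discrete counterpart is the additive drift theorem (He and Yao, 2001). Logarithmic potentials for contracting processes are familiar from multiplicative drift analysis (Doerr et al., 2012; Lengler, 2017).

The closest earlier formula to $\hat\tau$ that we know is in Truong et al. (2026a, Theorem 3.2), who also subtract a noise floor inside a logarithm. They study the time at which the *mean squared norm* crosses a threshold, whereas (1) concerns the *mean crossing time*. In the effective radial model, the first problem has the shift $\eta p/(2\kappa)$. The second needs $p-2$ in place of $p$, and this difference is visible in $c_\tau^{(2)}$. Our contribution is to observe that the shift (4) makes the drift constant up to second order, so that the classical drift argument yields every term of (1).

## 5 Conclusions

The transition-time law follows from the almost constant drift of $\frac12\log(\|\theta_t\|_2^2-a)$. The leading term and both corrections are the first-order Taylor expansion of this potential at the two boundaries. The same calculation measures the effect of a varying contraction rate and of non-spherical boundaries.

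## A Appendix

We use two textbook facts (Øksendal, 2003). The first is Itô's formula: $df(X_t)=f'(X_t)\,dX_t+\frac12f''(X_t)\,d\langle X\rangle_t$ for $f\in C^2$. The second is that $\int_0^T\sigma_t\,dW_t$ is integrable with mean zero whenever $T$ is a stopping time and $\mathbb E\int_0^T\sigma_t^2\,dt<\infty$.

### A.1 Proof: Stopped Drift Identity

For each integer $n$,

$$
\int_0^{T\wedge n}h_t\,dt\le Z_0-z+\int_0^{T\wedge n}\sigma_t\,dW_t ,
$$

and the last integral has mean zero. Monotone convergence gives $h_*\mathbb ET\le\mathbb E\int_0^Th_t\,dt\le\mathbb EZ_0-z$. In particular $\mathbb ET<\infty$, so $\int_0^T\sigma_t\,dW_t$ also has mean zero. Now take expectations in $Z_0-Z_T=\int_0^Th_t\,dt-\int_0^T\sigma_t\,dW_t$. ∎

### A.2 Proof: Scaling Law of Solution Transition Time

In the effective radial model we have $\Delta=V=0$, and for small $\varepsilon$ we may take $c=1$ and $x_*=(\rho_G^{(0)})^2/2$. So it suffices to prove (ii).

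Both $a$ and $\eta/\kappa$ are $O(\varepsilon)$. Hence, for small $\varepsilon$ and uniformly in $t\le T$, the quantity $X_t-a$ is bounded away from zero and $X_t/(X_t-a)=1+O(\varepsilon)$.

**Drift of the Potential.** Apply Itô's formula to $Z_t=\frac12\log(X_t-a)$, using (2) and $\eta p=2\kappa a+2\eta$. We get $dZ_t=-h_t\,dt+\sigma_t\,dW_t$, where $\sigma_t=\sqrt{\eta X_t}/(X_t-a)$ and

$$
h_t=\frac{\kappa_tX_t-\kappa a-\eta}{X_t-a}+\frac{\eta X_t}{(X_t-a)^2}
=\kappa+(\kappa_t-\kappa)\frac{X_t}{X_t-a}+\frac{\eta a}{(X_t-a)^2}. \tag{6}
$$

The last term is $\kappa\,O(\varepsilon^2)$.

**Optional Stopping.** The coefficient $\sigma_t$ is bounded, $Z_t$ is bounded below, and $\mathbb EZ_0\le\frac12\log(\rho_M^2-a)=O(1)$ by Jensen's inequality. Since $\kappa_t\ge c\kappa$, equation (6) gives $h_t\ge\kappa(c-O(\varepsilon))\ge c\kappa/2$. Lemma 1 therefore applies. Its inequalities give $\kappa\,\mathbb ET=O(1)$. Its identity, with (6), then gives

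$$
\kappa\,\mathbb ET=\mathbb E[Z_0-Z_T]+\eta\kappa\Delta+O(\varepsilon^2). \tag{7}
$$

**Endpoint Expansion.** Let $(Y,y)$ be either $\bigl(X_0,(\rho_M^{(0)})^2\bigr)$ or $\bigl(X_T,(\rho_G^{(0)})^2\bigr)$. By (3), $\mathbb E(Y-a-y)^2=\operatorname{Var}Y+O(\varepsilon^2)$. Both $Y-a$ and $y$ are bounded away from zero, so Taylor's theorem gives

$$
\mathbb E\log(Y-a)=\log y+\frac{\mathbb EY-y-a}{y}+O(\varepsilon^2+V).
$$

Substituting (3) and subtracting the two cases,

$$
\mathbb E[Z_0-Z_T]=\log\frac{\rho_M^{(0)}}{\rho_G^{(0)}}+\frac{\eta c_M/b-a}{2(\rho_M^{(0)})^2}-\frac{\eta c_G/\lambda-a}{2(\rho_G^{(0)})^2}+O(\varepsilon^2+V).
$$

Insert this in (7), multiply by $1/(\eta\kappa)=\bar s/(\eta\lambda)$, and use $a=\eta\bar s(p-2)/(2\lambda)$. The left side becomes $\tau_{M\to G}$. The right side becomes that of (5) plus $\Delta+O(V/(\eta\lambda))$, because $\varepsilon^2/(\eta\lambda)=\eta/\lambda^3$. ∎

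### A.3 Proof: Non-Asymptotic Transition Time

Here $\kappa_t=\kappa$ and $X_t\ge\rho_G^2>a>0$. Thus (6) is valid, $\sigma_t$ is bounded and $Z_t$ is bounded below. Since $\eta/\kappa=2a/(p-2)$, equation (6) gives $\kappa\le h_t\le(1+\delta)\kappa$. By Lemma 1,

$$
\kappa\,\mathbb ET\le Z_0-Z_T\le(1+\delta)\,\kappa\,\mathbb ET .
$$

The middle term equals $\eta\kappa\hat\tau$. Divide by $\eta\kappa$. ∎

### A.4 Proof: Cost of Averaging

**Construction.** Take $p=2$, a fixed $\lambda\in(0,1)$, the task loss $\max(1-\|\theta\|_2,0)$, and $s(\theta)=\min(1,\|\theta\|_2^{-2})$. The regularized minimizers form the unit circle, so $\rho_G^{(0)}=c_G=1$. Let the boundaries be the circles with $\rho_M^2=2$ and $\rho_G^2=1+\varepsilon$. Then (3) holds with $c_M=0$, and $V=0$. For $t\le T$ we have $X_t\ge1$ and $\kappa_t=\lambda X_t\ge\lambda$.

**Value of the Scaling Law.** The noise-free flow $\dot X=-2\lambda X^2$ passes from $2$ to $1$ in time $1/(4\lambda)$. Along it, $\int\kappa_t\,dt=\frac12\log2$. Hence $\bar s=1/(2\log2)$, and the hypotheses of Theorem 1(ii) hold with $x_*=1$ and $c=\bar s$. The leading term of (5) is $1/(4\eta\lambda)$, while $c_\tau=0$ and $c_\tau^{(2)}=-1/(4\log2)$.

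**True Transition Time.** By Itô's formula, $X_t^{-j}$ has drift $2j\lambda X_t^{1-j}+2\eta j^2X_t^{-j-1}$. Therefore

$$
\tilde Z_t:=-\frac1{2X_t}+\frac{\varepsilon}{6X_t^3}
$$

has drift $-\lambda(1-3\varepsilon^2X_t^{-4})$. Both $\tilde Z_t$ and its diffusion coefficient are bounded on $X_t\ge1$. Lemma 1 gives

$$
\bigl(1+O(\varepsilon^2)\bigr)\lambda\,\mathbb ET=\tilde Z_0-\tilde Z_T
=\left(-\frac14+\frac\varepsilon{48}\right)-\left(-\frac12+\frac\varepsilon2+\frac\varepsilon6\right)+O(\varepsilon^2)
=\frac14-\frac{31}{48}\varepsilon+O(\varepsilon^2).
$$

Divide by $\eta\lambda$. ∎

### A.5 Additional Results: Origin of the Radius Expansions

This subsection is not used above. It derives (3) in the models that Luo et al. (2026) adopt for their Theorems 1 and 2, with the regularity conditions written out.

**Memorization Radius.** Here time is counted from initialization, and $\tau_M$ is the hitting time of $\partial M$. Put $\nu:=\eta/b$. Let the optimizer state, which includes $\theta$, solve $dS_t=\mu(S_t)\,dt+\sqrt\nu\,\sigma(S_t)\,dB_t$, with $\mu$, $\sigma$ and the law of $S_0$ fixed. Its generator is $\mathcal L_0+\nu\mathcal L_1$, where $\mathcal L_0=\mu^\top\nabla$ and $\mathcal L_1=\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)$. Their perturbation equations are

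$$
\mathcal L_0u_0=0,\qquad \mathcal L_0u_1=-\mathcal L_1u_0,\qquad \mathcal L_0u_2=-\mathcal L_1u_1,
$$

with $(u_0,u_1,u_2)=(\|\theta\|_2^2,0,0)$ on $\partial M$.

Suppose these equations have bounded $C^2$ solutions on a neighborhood of the states visited up to $\tau_M$, with $\sigma^\top\nabla u_j$ and $\mathcal L_1u_2$ bounded. Suppose also that $\mathbb E\tau_M=O(1)$. The function $u:=u_0+\nu u_1+\nu^2u_2$ satisfies $(\mathcal L_0+\nu\mathcal L_1)u=\nu^3\mathcal L_1u_2$. The multivariate Itô formula, stopped at $\tau_M$, gives

$$
\rho_M^2=\mathbb Eu(S_{\tau_M})=\mathbb Eu_0(S_0)+\nu\,\mathbb Eu_1(S_0)+\nu^2\,\mathbb Eu_2(S_0)+O(\nu^3).
$$

This is the first expansion in (3), with $c_M=\mathbb Eu_1(S_0)$. Small-noise expansions of this kind are classical (Fleming, 1974).

**Generalization Radius.** Luo et al. (2026) identify $\rho_G^2$ with the equilibrium mean squared norm near $\theta^\star$. Their linearization there amounts to

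$$
d\theta_t=-\frac{\lambda}{s(\theta^\star)}(\theta_t-\theta^\star)\,dt+\sqrt\eta\,dB_t .
$$

Given $\theta^\star$, the stationary law is Gaussian with mean $\theta^\star$ and covariance $\frac{\eta s(\theta^\star)}{2\lambda}I_p$. Its mean squared norm is $\|\theta^\star\|_2^2+\frac\eta\lambda\cdot\frac p2\,s(\theta^\star)$. Averaging over initializations gives the second expansion in (3).
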